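# Sharp Rates for Robust Mechanism Design When Dynamics Are Not Futile

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal commits to a mechanism for $T$ rounds with an agent whose private shocks are i.i.d. from a distribution that only he knows. Balseiro, Kim, and Russo (2021) proved that the minimax regret is $T$ times the value of a single-round problem, provided that every point mass is a possible distribution and the benchmark is extreme-point convex. We remove both assumptions and determine how accurate a single-round reduction then is. For every nondegenerate game on compact spaces and every family of distributions, the minimax regret is $TV+o(T)$, where $V$ is the value of a single-round problem with optimal transport constraints. Under regularity conditions, the worst-case error has order $T^{3/4}$ for finitely many shocks, $T^{5/6}$ for shocks of dimension one or two (up to a logarithmic factor in dimension two), and $T^{1-1/(3d)}$ in dimension $d\ge3$. Exactly incentive compatible quota mechanisms attain the upper bounds, and the lower bounds hold against all dynamic mechanisms. We also characterize when dynamics are futile and solve the selling problem with additive noise in closed form.

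**Keywords:** robust mechanism design • minimax regret • quota mechanisms • optimal transport

## 1. Introduction

A cloud provider sells capacity to the same customer every day. The customer knows how his needs fluctuate, and the provider does not. She could post the same terms each day. She could also link the days, for instance by selling a pass that is valid on a fixed share of them. How much can linking achieve, and how long must the relationship last for the gain to materialize?

Balseiro, Kim, and Russo (2021), henceforth BKR, give conditions under which linking achieves nothing. Their Theorem 1 makes two assumptions. Every point mass must be a possible shock distribution, and the payoff of a principal who knows the distribution must be at most the corresponding average of her payoffs under point masses. Repeating a single-round mechanism is then optimal, and the minimax regret is exactly linear in the horizon. BKR show by example that dynamics can help when either assumption fails, and they ask in which games this happens.

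We study the problem without these assumptions. A single-round problem still determines the leading term of the regret, even with a continuum of shocks. The reduction is no longer exact, however, and its error can be much larger than the $\sqrt T$ that sampling noise suggests.

### 1.1. Contributions

We define a single-round value $V$ and prove that $\mathrm{Regret}(T)/T\to V$ in every nondegenerate compact game, uniformly over the family of possible distributions. Our main contribution is the worst-case order of the remainder, under the conditions of Section 3.2.

| Shock space | Upper bound on $\lvert\mathrm{Regret}(T)-TV\rvert$ | Worst-case lower bound |
|---|---|---|
| Finite | $T^{3/4}$ | $T^{3/4}$ |
| Dimension $1$ | $T^{5/6}$ | $T^{5/6}$ |
| Dimension $2$ | $T^{5/6}(\log T)^{1/3}$ | $T^{5/6}$ |
| Dimension $d\ge3$ | $T^{1-1/(3d)}$ | $T^{1-1/(3d)}$ |

The lower bounds come from an incentive constraint that disappears in the limit. At any finite horizon, the agent's utility must be nearly convex across distributions that are statistically hard to distinguish. This constraint yields a fixed game whose minimax regret is $\Theta(T^{3/4})$, so no exact linear formula can hold in general. It also shows that nondegeneracy cannot be dropped.

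As consequences, we obtain a necessary and sufficient condition for static mechanisms to be asymptotically optimal, and a closed-form regret rate for selling with additive noise.

### 1.2. Related Work

**1.2.1. Robust Mechanism Design.** BKR is the closest work, and we use its model. It builds on the single-round pricing problem of Bergemann and Schlag (2008). Outside their two assumptions, BKR solve the selling problem for scale families, bound the excess regret of static mechanisms, and analyze one game with two shocks. McGovern et al. (2026) prove that linking is useless in a delegation problem with an unknown joint distribution. Screening an agent on his distribution goes back to Courty and Li (2000).

**1.2.2. Linking Decisions.** Jackson and Sonnenschein (2007) use quotas to link decisions when the distribution is known. Renault et al. (2013) describe long-run incentives through deviations that preserve the distribution of reports. Ball and Kattwinkel (2026) connect quotas with cyclical monotonicity and optimal transport. They bound the errors from sampling and from a misspecified quota. In our problem the agent also chooses among quotas, and sampling noise distorts that choice. This is the source of our slower rates. Our construction uses the online matching rule of Gupta et al. (2019). It also mixes in a strictly truthful rule, as in virtual implementation (Abreu and Matsushima 1992).

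**1.2.3. Strategic Learning.** Amin et al. (2013) and Ananthakrishnan et al. (2024) show that learning from a patient strategic opponent can entail linear regret. We quantify the term that comes after the linear one. Our multidimensional lower bound borrows the paired perturbations of Paninski (2008).

## 2. Model

A game consists of standard Borel spaces $\Theta$ of shocks and $\Omega$ of outcomes, and utilities $u,v:\Theta\times\Omega\to\mathbb R$ for the principal and the agent. An outcome $\emptyset$ gives both parties zero. Utilities extend linearly to lotteries, and the expectations below are assumed to exist.

The agent knows a distribution $F$, which we call his type. In each Round $t=1,\dots,T$, he privately observes an independent shock $\theta_t\sim F$ and sends a message. The mechanism then draws an outcome $\omega_t$, using the messages and outcomes so far. The agent also sends a message in Round 0, when he may quit and obtain $\emptyset$ throughout. We let him remember his own randomization. This adds no power, because each message can instead be drawn from its conditional law given his observed history.

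A mechanism $A$ includes a recommended strategy. As in BKR, it is *incentive compatible* (IC) if that strategy is optimal for every $F\in\Delta(\Theta)$. Let $P_A(F)$ and $U_A(F)$ be the expected utilities per round of the principal and the agent. For a nonempty family $\mathcal F\subseteq\Delta(\Theta)$, define
$$\mathrm{OPT}(F,T)=\sup_{A\text{ IC}}TP_A(F),\qquad \mathrm{Regret}(T)=\inf_{A\text{ IC}}\sup_{F\in\mathcal F}\{\mathrm{OPT}(F,T)-TP_A(F)\}.$$
A *static* mechanism repeats a single-round direct mechanism that is truthful and individually rational at every shock. Restricting the infimum to these mechanisms defines $\mathrm{Regret}^{\mathcal S}(T)$.

## 3. Accuracy of the Single-Round Reduction

### 3.1. Menus of Rules

A *rule* is a measurable map $S:\Theta\to\Delta(\Omega)$. Let $\Pi(F,G)$ be the set of couplings of $F$ and $G$. Write
$$v(F,S)=\int v(\theta,S_\theta)\,dF(\theta),\qquad v(\pi,S)=\int v(\theta,S_{\theta'})\,d\pi(\theta,\theta'),$$
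and likewise for $u$. A *menu* on $\mathcal F$ assigns a rule $S^F$ to each $F\in\mathcal F$. It is *feasible* if
$$v(F,S^F)\ge\max\{0,\ v(\pi,S^G)\}\qquad\text{for all }F,G\in\mathcal F,\ \pi\in\Pi(F,G).\tag{1}$$
Thus no type gains by quitting, or by claiming to be $G$ and relabeling his shocks so that they have law $G$.

Let $w(F)\ge0$ be the supremum of $u(F,S)$ over feasible menus on the singleton $\{F\}$. The single-round value is
$$V=\inf_{\text{feasible menus on }\mathcal F}\ \sup_{F\in\mathcal F}\{w(F)-u(F,S^F)\}\ \ge 0.$$
We call the inner supremum the regret of the menu. On point masses, (1) reduces to the usual single-round constraints, which are the ones in BKR's theorem.

### 3.2. Main Result

Let $\bar v(\theta)=\max_\omega v(\theta,\omega)\ge0$.

**Assumption 1 (Nondegeneracy).** *The spaces $\Theta$ and $\Omega$ are compact metric, and $u,v$ are continuous. Moreover:*

*(i) No function $v(\theta,\cdot)$ is identically zero, and those of distinct shocks are never positive multiples of each other.*

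*(ii) If $\bar v(\theta)=v(\theta,\omega)=0$, then $u(\theta,\omega)=0$.*

This holds for almost all utility tables of a finite game with at least three outcomes. It places no restriction on $\mathcal F$. For rates with a continuum of shocks we use a quantitative version.

**Definition 1.** A game and a family $\mathcal F$ are *$(d,L)$-regular* if:

1. $\Theta\subseteq[0,1]^d$ is compact, $\Omega$ is compact metric, and $u,v$ are continuous, bounded by $L$, and $L$-Lipschitz in $\theta$.
2. $\bar v\ge1/L$.
3. Some rule $S^\circ$ satisfies $v(\theta,S^\circ_\theta)-v(\theta,S^\circ_{\theta'})\ge|\theta-\theta'|^2/L$ for all $\theta,\theta'$.
4. $w$ is $L$-Lipschitz on $\mathcal F$ in the 1-Wasserstein distance.

**Theorem 1.**

*(a) Under Assumption 1, $\sup_{\mathcal F}|\mathrm{Regret}(T)/T-V|\to0$.*

*(b) If, in addition, $\Theta$ is finite and $\bar v>0$, then*
$$|\mathrm{Regret}(T)-TV|\le CT^{3/4},$$
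*where $C$ depends only on the game. One such game with four shocks and one family $\mathcal F$ satisfy $\mathrm{Regret}(T)-TV\ge T^{3/4}/2200$ for every $T$.*

*(c) Let $p_d=1-1/(3\max\{d,2\})$. Every $(d,L)$-regular instance satisfies, for $T\ge2$,*
$$|\mathrm{Regret}(T)-TV|\le C(d,L)\,T^{p_d},$$
*with an extra factor $(\log T)^{1/3}$ when $d=2$. For every $d$ there are $L,c>0$ such that, for each large $T$, some $(d,L)$-regular instance has $\mathrm{Regret}(T)-TV\ge cT^{p_d}$.*

The mechanisms behind the upper bounds have finite message spaces. Their guarantees hold whichever best response the agent plays. Where BKR's two assumptions also hold, their theorem shows that the error is zero.

### 3.3. Characterizing the Futility of Dynamics

Let $V^{\mathcal S}=\inf_S\sup_{F\in\mathcal F}\{w(F)-u(F,S)\}$, where $S$ ranges over truthful, individually rational single-round mechanisms.

**Corollary 1.** *Under Assumption 1,*
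$$\frac{\mathrm{Regret}^{\mathcal S}(T)-\mathrm{Regret}(T)}{T}\longrightarrow V^{\mathcal S}-V.$$
*If also $\mathrm{OPT}(F,T)=Tw(F)$ for all $F\in\mathcal F$ and all $T$, then $\mathrm{Regret}^{\mathcal S}(T)=\mathrm{Regret}(T)$ at every horizon if and only if $V^{\mathcal S}=V$.*

### 3.4. Proof Sketch for Theorem 1

The proof rests on three lemmas. Appendix A proves them and derives the upper bounds. The lower bounds are treated in Section 5.

**Lemma 1 (Reduction).** *In any game, every IC mechanism $A$ induces a feasible menu on all of $\Delta(\Theta)$ with $u(F,S^F)=P_A(F)$ and $v(F,S^F)=U_A(F)$. In particular, $\mathrm{OPT}(F,T)\le Tw(F)$.*

For the converse, consider a compact game with continuous utilities. Rescale so that $|u|,|v|\le1$, and choose a compatible metric $\mathrm{dist}$ on $\Theta$ for which all $u(\cdot,\omega)$ and $v(\cdot,\omega)$ are 1-Lipschitz. In part (a), add the sup-norm distances between utility functions to the original metric. In part (b), use $2\cdot\mathbf 1\{\theta\ne\theta'\}$. In part (c), divide utilities by $L$ and use the Euclidean metric.

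Let $W$ be the associated 1-Wasserstein distance, and let $\hat G_k$ be the empirical law of $k$ independent draws from $G$. Set
$$m_k=\sup_G\mathbb E\,W(G,\hat G_k),\qquad \zeta_T=\frac1T\sum_{k=1}^Tm_k+2m_T+\frac1T.$$

**Lemma 2 (Quotas).** *For any rules $(R^G)_{G\in\mathcal F}$, there is an IC mechanism with finite message spaces such that:*

1. *After any Round-0 message other than quitting, any play by a type $F$ yields per-round utilities $u(\pi,R^G)$ and $v(\pi,R^G)$ for some $G\in\mathcal F$ and $\pi\in\Pi(F,G)$.*
2. *Every $F\in\mathcal F$ can secure $v(F,R^F)-\zeta_T$ per round.*

The loss $\zeta_T$ may push the agent toward a quota designed for a distant type. We therefore mix each rule with a strictly truthful rule, with weight $\varepsilon$. Relabeling shocks by an average distance $a$ then costs the agent at least order $\varepsilon a$ with finitely many shocks, and order $\varepsilon a^2$ in a regular game. The principal loses order $\varepsilon+a$. Balancing gives errors $\zeta_T^{1/2}$ and $\zeta_T^{1/3}$ per round.

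The third lemma explains why no mechanism avoids these losses. Let $W_v$ be the optimal transport cost for the cost function $\sup_\omega|v(\theta,\omega)-v(\theta',\omega)|$.

**Lemma 3 (Approximate Convexity).** *Draw $\mathbf F$ at random from finitely many finitely supported distributions, and then draw shocks i.i.d. from $\mathbf F$. Put $\bar F=\mathbb E[\mathbf F]$ and $\hat F_t=\mathbb E[\mathbf F\mid\theta_1,\dots,\theta_{t-1}]$. Every IC mechanism $A$ satisfies*
$$\mathbb E\,U_A(\mathbf F)\ge U_A(\bar F)-\frac1T\sum_{t=1}^T\mathbb E\,W_v(\hat F_t,\bar F).$$

A feasible menu can give the agent's utility a concave kink, because a quota penalizes departures from it in both directions. Lemma 3 says that a finite horizon smooths such kinks.

## 4. Applications

Proofs for this section are in Appendix B.

### 4.1. Dynamic Selling with an Arbitrary Family

A seller offers $d$ goods in each round. Here $\Theta=[0,1]^d$, an outcome is an allocation $x\in\{0,1\}^d$ and a payment $p$, and $v=\theta\cdot x-p$, $u=p$. A seller who knows $F$ can allocate everything and charge its expected value, so
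$$\mathrm{OPT}(F,T)/T=w(F)=\mathbb E_F\|\theta\|_1.$$

If payments are restricted to $[-d,d]$, every family is regular. Indeed, $S^\circ$ can allocate good $i$ with probability $\theta_i$ and charge $|\theta|^2/2$. In this game, discounting prices (as in Balcan et al. 2008) improves on the general rate.

**Proposition 1.** *With payments in $[-d,d]$ or in $\mathbb R$, and for every $\mathcal F$,*
$$0\le\mathrm{Regret}(T)-TV\le C(d)\,T\sqrt{\zeta_T}.$$
*For one good the right side is $O(T^{3/4})$.*

### 4.2. Dynamic Selling with Additive Noise

Let there be one good, with values $\tau+\gamma_t\in[0,1]$. The noise has a known law with mean zero and quantile function $Q$. The agent privately knows $\tau\in[\underline\tau,\bar\tau]$, where $\underline\tau<\bar\tau$.

**Proposition 2.** *Let*
$$V^*=\frac1e\Big(\bar\tau-\int_0^1e^sQ(s)\,ds\Big).$$
*If $\underline\tau\le V^*$, then $V=V^*$. In particular, let the noise be uniform on an interval of width $\ell\in(0,1/2]$, and let $\tau\in[\ell/2,1-\ell/2]$. Then $V=(1-2\ell)/e+\ell/2$. For $\ell<1/2$ we have $V^{\mathcal S}>V$. For $\ell=1/2$, posting the price $1/2$ is optimal and $\mathrm{Regret}(T)=T/4$ for every $T$.*

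The optimal menu sells passes that are valid in a fixed share of the rounds. The last case shows that dynamics can be exactly futile even when no distribution in $\mathcal F$ has an atom.

## 5. Sharpness of the Rates and Necessity of Assumption 1

Propositions 3 and 4 give the lower bounds in Theorem 1. Proofs are in Appendix C.

### 5.1. Finitely Many Shocks

Let $\Theta=\{0,1,2,3\}$, with outcomes $(x,p)\in\{0,1\}\times[-3,3]$. Set
$$v=\theta x-p,\qquad u+v=s(\theta)x,\qquad s=(-1,2,-1,-1).$$
This is a sale in which the seller's cost depends on the buyer's value. It satisfies Assumption 1 and $\bar v>0$. With $H$ uniform, define
$$\begin{aligned}F^0&=H+\eta(0,1,-2,1),\\ F^+&=H-\eta(0,1,-2,1)+\sigma(-1,1,0,0),\\ F^-&=H-\eta(0,1,-2,1)+\sigma(1,-2,1,0).\end{aligned}\tag{2}$$

**Proposition 3.** *Let $\mathcal F$ consist of the distributions (2) with $0<\eta\le1/100$ and $\sigma=\eta^2$. Then $V=0$ and $\mathrm{Regret}(T)\ge T^{3/4}/2200$ for every $T$.*

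The seller wants to serve $F^0$ and exclude $F^\pm$. A quota does this in the limit. The average of $F^+$ and $F^-$ would profit from that quota, however. By Lemma 3, the seller cannot cheaply deter both types when $\sigma\sqrt T$ is small.

### 5.2. Shocks of Dimension $d$

**Proposition 4.** *For every $d$ there are $L,c>0$ such that, for each large $T$, some $(d,L)$-regular instance with $\Theta=[0,1]^d$ has $\mathrm{Regret}(T)\ge TV+cT^{p_d}$.*

The construction places many such conflicts along a line. Each forces a small positive second difference in the agent's utility, and these accumulate quadratically into a large rent.

### 5.3. Failure of the Reduction Without Assumption 1

**Proposition 5.** *There are a game with eight shocks, satisfying all of Assumption 1 except (i), and a family $\mathcal F$ such that $V=0$ but $\mathrm{Regret}(T)\ge T/12$ for every $T$.*

## 6. Conclusion

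Without point masses or extreme-point convexity, minimax regret still reduces to a single-round problem, and we have determined the worst-case exponent of the error.

Three questions remain. A logarithmic gap is left in dimension two. The hard instances in Proposition 4 depend on the horizon, and particular games can converge faster, as Proposition 1 shows. Finally, we have no general formula for degenerate games. These include the allocation of a single good without money, which BKR's theorem covers when all point masses are possible.

## Appendix A. Proofs for Section 3

For a law $\pi$ on $\Theta^2$, write $D(\pi)=\int\mathrm{dist}\,d\pi$.

### A.1. Proof of Lemma 1

Let $S^{G,t}_\theta$ be the law of $\omega_t$ given $\theta_t=\theta$ when type $G$ follows the recommendation. Put $S^G=T^{-1}\sum_tS^{G,t}$. The two utility identities follow.

Given $\pi\in\Pi(F,G)$, type $F$ can draw $\theta'_t\sim\pi(\cdot\mid\theta_t)$ independently in each round and run the strategy of $G$ on these simulated shocks. They are i.i.d. with law $G$, and $\omega_t$ is independent of $\theta_t$ given $\theta'_t$. The deviation therefore earns $v(\pi,S^G)$ per round. Quitting earns zero, so IC gives (1). ∎

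### A.2. Proof of Lemma 2

*The mechanism.* For $G\in\mathcal F$, choose points $y_1,\dots,y_T$ whose empirical law is within $m_T$ of $G$. An optimal coupling gives probability measures $\lambda_1,\dots,\lambda_T$ with
$$G=\frac1T\sum_i\lambda_i,\qquad \frac1T\sum_i\int\mathrm{dist}(\theta,y_i)\,d\lambda_i(\theta)\le m_T.$$
The *deck* of $G$ has $T$ cards. When card $i$ is played, the principal draws a label $\theta'\sim\lambda_i$ and then an outcome from $R^G_{\theta'}$.

The agent's utility from a card is a bounded 1-Lipschitz function of his shock. By the Arzelà–Ascoli theorem, finitely many of these decks approximate every deck, card by card, within $1/T$ in the agent's utility. Offer those decks in Round 0. In each later round the agent plays one unused card, and an invalid message plays the first unused card. Backward induction over the set of unused cards gives an optimal strategy for every type. Recommend it.

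*Property 1.* Every card is played exactly once, and its label is drawn after it is chosen. Hence the time average $\pi$ of the laws of $(\theta_t,\theta'_t)$ has marginals $F$ and $G$. The utilities per round are $u(\pi,R^G)$ and $v(\pi,R^G)$.

*Property 2.* Suppose first that type $F$ holds his own deck. When the unused cards form a set $J$ of size $k$, put $\mu_J=k^{-1}\sum_{i\in J}\lambda_i$. The agent couples his shock optimally with a draw $\tilde\theta\sim\mu_J$. He then selects a card $i$ so that $i$ is uniform on $J$ and $\tilde\theta\sim\lambda_i$ given $i$. By induction, $J$ is a uniformly random $k$-subset.

We bound $\mathbb E\,W(F,\mu_J)$ by the comparison argument of Hoeffding (1963). Draw $k$ independent uniform indices and a label for each. The labels are i.i.d. from $F$. Extend the set of drawn indices uniformly at random to a $k$-subset $J$. Then $J$ is uniform, and by symmetry the empirical law of the labels has conditional mean $\mu_J$ given $J$. Convexity of $W$ gives $\mathbb E\,W(F,\mu_J)\le m_k$.

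The triangle inequality through $\tilde\theta$ and $y_i$ now gives $D(\pi)\le T^{-1}\sum_km_k+2m_T$. Also $v(\pi,R^F)\ge v(F,R^F)-D(\pi)$. Playing the same card indices in the nearest offered deck loses at most another $1/T$. ∎

### A.3. Proof of Lemma 3

Consider the following strategy, which does not depend on the realization of $\mathbf F$. In Round $t$, take a $W_v$-optimal coupling of $\hat F_t$ and $\bar F$, and draw $\theta'_t$ from it conditionally on $\theta_t$. Run the recommended strategy of $\bar F$ on the simulated shocks.

Average over $\mathbf F$. Given all past shocks, simulated shocks, messages and outcomes, $\theta_t$ has law $\hat F_t$, so $\theta'_t$ has law $\bar F$. The simulated interaction therefore has the law of the interaction with type $\bar F$. Thus $\mathbb E\sum_tv(\theta'_t,\omega_t)=TU_A(\bar F)$.

Replacing $\theta'_t$ by $\theta_t$ changes the expected $t$-th term by at most $\mathbb E\,W_v(\hat F_t,\bar F)$. By IC, each realization $F$ earns at most $TU_A(F)$ from this strategy. ∎

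### A.4. Making Incentives Strict

*A strictly truthful rule.* In a regular game, take the given $S^\circ$. Under Assumption 1 we use a spherical scoring rule. Fix a probability measure $\nu$ of full support on $\Omega$, and put
$$\hat v_\theta=v(\theta,\cdot)-v(\theta,\nu),\qquad e_\theta=\hat v_\theta/\|\hat v_\theta\|_{L^2(\nu)}.$$
The norm is positive by (i) and $v(\theta,\emptyset)=0$. By compactness, $|e_\theta(\omega)|\le K$ for some $K$. Let $S^\circ_\theta$ have density $1+e_\theta/K$ with respect to $\nu$.

In either case, define $g(\theta,\theta')=v(\theta,S^\circ_\theta)-v(\theta,S^\circ_{\theta'})$. For the rule just constructed,
$$g(\theta,\theta')=\|\hat v_\theta\|\,(1-\langle e_\theta,e_{\theta'}\rangle)/K.$$
This is continuous and nonnegative. If it vanishes, then $\hat v_\theta$ is a positive multiple of $\hat v_{\theta'}$. Subtracting values at $\emptyset$ shows the same for $v(\theta,\cdot)$ and $v(\theta',\cdot)$, so $\theta=\theta'$.

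*Two moduli.* Let $\alpha(s)=\sup\{D(\pi):\int g\,d\pi\le s\}$.

- In part (a), compactness gives $\mathrm{dist}\le\rho+C_\rho g$ for each $\rho>0$. Hence $\alpha(s)\to0$ as $s\to0$.
- In part (b), $\alpha(s)\le Cs$.
- In part (c), Jensen's inequality gives $\alpha(s)\le L\sqrt s$.

Let $\beta(s)$ be the supremum of $|\int u\,d\mu|$ over laws $\mu$ on $\Theta\times\Omega$ with $\int v\,d\mu\ge0$ and $\int\bar v\,d\mu<s$. It is zero if there is no such law. Under Assumption 1, $\beta(s)\to0$ as $s\to0$. Indeed, a weak limit of such laws has $\bar v=v=0$ almost surely, and then $u=0$ almost surely by (ii).

*The perturbation.* Let $S^+$ be a measurable selection of the agent's favorite outcome. For a feasible menu, $\varepsilon\in(0,1]$ and $\kappa\in(0,1/3]$, set
$$R^G=(1-\varepsilon)S^G+\varepsilon\big((1-\kappa)S^++\kappa S^\circ\big).$$
Write $\bar v(F)=\int\bar v\,dF$. For $F,G$ in the menu and $\pi\in\Pi(F,G)$, feasibility and $|u|,|v|\le1$ give
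$$v(F,R^F)-v(\pi,R^G)\ge\varepsilon\kappa\int g\,d\pi,\tag{3}$$
$$v(F,R^F)\ge\varepsilon(\bar v(F)-2\kappa),\tag{4}$$
$$u(\pi,R^G)\ge u(G,S^G)-2\varepsilon-D(\pi).\tag{5}$$

### A.5. Continuity of the Benchmark

Let $\psi(a)=\sup\{w(F)-w(G):F,G\in\mathcal F,\ W(F,G)\le a\}$. In part (c), $\psi(a)\le a$ after rescaling.

**Lemma 4.** *In part (a), $\psi(a)\to0$ as $a\to0$. In part (b), $\psi(a)\le Ca$. Both statements are uniform in $\mathcal F$.*

*Proof.* Let $W(F,G)\le a$, and let $S$ be feasible on $\{F\}$.

For part (a), take $a$ small and $\varepsilon=\kappa=a^{1/3}$. If $\bar v(F)<3\kappa$, then $w(F)-w(G)\le\beta(3\kappa)$.

Otherwise, let $R$ be the perturbation of $S$, and let $\pi^*\in\Pi(G,F)$ maximize $v(\cdot,R)$. A maximizer exists. The problem is to maximize a continuous integral over the compact set of couplings of $G$ with the law of $(\theta',R_{\theta'})$ on $\Theta\times\Delta(\Omega)$.

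Put $S'_\theta=\mathbb E_{\pi^*}[R_{\theta'}\mid\theta]$. Composing a self-coupling of $G$ with $\pi^*$ gives another element of $\Pi(G,F)$, so no self-coupling improves on $v(G,S')$. Comparison with a $W$-optimal coupling and (4) give
$$v(G,S')=v(\pi^*,R)\ge v(F,R)-a\ge\varepsilon\kappa-a\ge0.$$
Hence $S'$ is feasible on $\{G\}$.

Compose a $W$-optimal coupling of $F$ and $G$ with $\pi^*$ to obtain $\pi'\in\Pi(F,F)$. Each party's utility from $R$ differs by at most $a$ between $\pi'$ and $\pi^*$. So $v(\pi',R)\ge v(F,R)-2a$, and (3) gives $D(\pi')\le\alpha(2a^{1/3})$. By (5),
$$w(G)\ge u(\pi^*,R)\ge u(F,S)-2a^{1/3}-\alpha(2a^{1/3})-a.$$

For part (b), the diagonal coupling maximizes $v(\cdot,S)$ over $\Pi(F,F)$. Linear programming duality gives prices $p$ on the support of $F$ such that each $\theta$ in that support maximizes $v(\theta,S_{\theta'})-p(\theta')$ at $\theta'=\theta$. Give each remaining shock the lottery and price of one of its maximizers.

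Prices cancel under any self-coupling, so the extended rule admits no profitable self-coupling under $G$. Moreover, $v(G,S)\ge-a$. Mixing with $S^+$ with weight $\min\{1,a/\min\bar v\}$ restores participation. Thus $w(G)\ge u(F,S)-a-2a/\min\bar v$. ∎

### A.6. Upper Bounds in Theorem 1 and Proof of Corollary 1

Take a feasible menu with regret $r\ge0$. Perturb it with $\varepsilon\kappa>\zeta_T$, and apply Lemma 2 to obtain a mechanism $A$. Put
$$a=\alpha\big(\zeta_T/(\varepsilon\kappa)\big),\qquad E_T=2\varepsilon+a+\psi(a)+2\beta(3\kappa).$$
We claim that $w(F)-P_A(F)\le r+E_T$ for every $F\in\mathcal F$, under every best response.

If $\bar v(F)<3\kappa$, participation gives $w(F)\le\beta(3\kappa)$ and $P_A(F)\ge-\beta(3\kappa)$, which proves the claim.

Otherwise, (4) shows that the agent can secure $\varepsilon\kappa-\zeta_T>0$, so he does not quit. Any optimal choice $(G,\pi)$ has $v(\pi,R^G)\ge v(F,R^F)-\zeta_T$. By (3), $W(F,G)\le D(\pi)\le a$. By (5),
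$$u(\pi,R^G)\ge w(G)-r-2\varepsilon-a\ge w(F)-r-E_T.$$
This proves the claim.

Since $\mathrm{OPT}\le Tw$, we obtain $\mathrm{Regret}(T)\le T(V+E_T)$. Applying the claim to each singleton $\{F\}$ gives
$$T(w(F)-E_T)\le\mathrm{OPT}(F,T)\le Tw(F).\tag{6}$$
Lemma 1 and (6) give $\mathrm{Regret}(T)\ge T(V-E_T)$.

It remains to bound $E_T$. A partition of $\Theta$ into $n$ cells of diameter at most $\rho$ gives $m_k\le\rho+\mathrm{diam}(\Theta)\sqrt{n/k}$. Hence $\zeta_T\to0$, and $\zeta_T=O(T^{-1/2})$ for finite $\Theta$.

On $[0,1]^d$, Theorem 1 of Fournier and Guillin (2015) bounds $m_k$ by a constant depending on $d$ times
$$k^{-1/2}\ \ (d=1),\qquad k^{-1/2}\log(1+k)\ \ (d=2),\qquad k^{-1/d}\ \ (d\ge3).$$
The same bounds, with $k=T$, hold for $\zeta_T$. For large $T$, choose the parameters as follows.

- In (a), take $\varepsilon=\kappa=\zeta_T^{1/3}$. Then $E_T\to0$ uniformly in $\mathcal F$.
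- In (b), take $\kappa=\min\bar v/3$ and $\varepsilon=\zeta_T^{1/2}$. Then $\beta(3\kappa)=0$ and $E_T=O(\zeta_T^{1/2})$.
- In (c), take $\kappa=1/(3L^2)$ and $\varepsilon=\zeta_T^{1/3}$. Then $\beta(3\kappa)=0$ and $E_T=O(\zeta_T^{1/3})$.

Small horizons are absorbed in the constants. This proves the upper bounds.

For Corollary 1, (6) gives $|\mathrm{Regret}^{\mathcal S}(T)-TV^{\mathcal S}|\le TE_T$, which yields the limit. If $\mathrm{OPT}=Tw$, Lemma 1 gives
$$TV\le\mathrm{Regret}(T)\le\mathrm{Regret}^{\mathcal S}(T)=TV^{\mathcal S}.$$
Together with the limit, this proves the equivalence. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 1

The lower bound follows from Lemma 1 and $\mathrm{OPT}=Tw$.

For the upper bound, replace the payments in each $S^G$ by their mean $p_G$ under $G$. This changes no term in (1). The null menu has regret at most $d$, so we may restrict attention to menus with regret at most $d$. In these, $p_G\in[-d,d]$. Thus $V$ is the same for both payment ranges.

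Apply Lemma 2 to the rules with payments $(1-\varepsilon)p_G$. Undoing the normalization changes its error to $\zeta\le C(d)\zeta_T$. Let $X_F$ be the expected value of the goods that $F$ receives under his own rule. Let $X$ be that value under a best response that selects $G$. Treat quitting as $X=p_G=0$. Then
$$X-(1-\varepsilon)p_G\ge X_F-(1-\varepsilon)p_F-\zeta,\qquad X_F-p_F\ge X-p_G.$$
Adding gives $p_G\ge p_F-\zeta/\varepsilon$. Revenue per round is therefore at least $p_F-\zeta/\varepsilon-\varepsilon d$. Take $\varepsilon=\sqrt\zeta$ for large $T$. ∎

### B.2. Proof of Proposition 2

For $z\in[0,1]$, define
$$\tau(z)=e^{-z}\Big(\bar\tau-\int_0^ze^sQ(s)\,ds\Big),\qquad k(z)=\tau(z)+Q(z).$$
Then $\tau'=-k$ almost everywhere. Since $Q$ is nondecreasing, $e^zk(z)\ge\bar\tau+Q(z)>0$. So $\tau(z)$ decreases from $\bar\tau$ to $V^*$ and stays in the type range.

*Upper bound.* Option $z$ supplies the good at noise quantiles above $z$ and charges $\tau(z)-V^*$. Assign it to type $\tau(z)$. Assign option $1$, which is null, to types below $V^*$.

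Under any coupling, a type $\tau$ obtains from option $z$ at most
$$\int_z^1(\tau+Q(s))\,ds-\tau(z)+V^*.$$
The derivative in $z$ is $\tau(z)-\tau$. The bound is therefore largest at the assigned option, where it is attained. The menu is feasible, and type $\tau$ has regret $\min\{\tau,V^*\}$.

*Lower bound.* Take a feasible menu with regret $r$. Let $U(\tau)$ be the agent's utility, $x_\tau(s)$ the probability of sale at value $\tau+Q(s)$, and $q(\tau)=\int_0^1x_\tau$. Coupling through the noise gives
$$U(\tilde\tau)\ge U(\tau)+(\tilde\tau-\tau)q(\tau).$$
Hence the function
$$Z(z)=U(\tau(z))+\int_0^z(\tau(z)+Q(s))\,ds$$
is Lipschitz, with $Z'(z)=k(z)\big(1-z-q(\tau(z))\big)$ almost everywhere.

The regret of a type is his rent plus the value left unsold. For type $\tau(z)$ this equals $Z(z)+Z'(z)+J(z)$, where
$$J(z)=\int_0^1(Q(s)-Q(z))\big(\mathbf 1\{s>z\}-x_{\tau(z)}(s)\big)\,ds\ge0.$$
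We have $Z(0)\le r$ and $Z(1)\ge V^*$. Integrating $(e^zZ)'\le e^z(r-J)$ gives
$$r\ge V^*+\int_0^1e^{z-1}J(z)\,dz\ge V^*.\tag{7}$$

*Uniform noise.* With $Q(s)=\ell(s-1/2)$, we get $V^*=(1-2\ell)/e+\ell/2$ and $k(z)=(1-2\ell)e^{-z}+\ell$.

Let $\ell<1/2$, and suppose static mechanisms had regrets per round tending to $V^*$. By Helly's theorem, their monotone allocation rules have a subsequence converging pointwise to a monotone $x$. By (7), this limit has $J(z)=0$ for almost every $z$. Then $x$ jumps from $0$ to $1$ at $k(z)$ for almost every $z$. This is impossible because $k$ is strictly decreasing.

For $\ell=1/2$, the price $1/2$ earns $\tau-1/4$ from type $\tau$. Its regret $T/4$ matches the lower bound $TV$. ∎

## Appendix C. Proofs for Section 5

Throughout, we pass from an IC mechanism to its menu in Lemma 1 and write $U=U_A$. That menu is feasible on all of $\Delta(\Theta)$, including types outside $\mathcal F$.

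### C.1. Proof of Proposition 3

*Step 1: an inequality for every IC mechanism.* Consider (2) with any $0\le\eta\le1/100$ and $0<\sigma\le10^{-4}$. All masses are at least $1/5$. Let $x^i_\theta$ be the probability of sale at $\theta$ in the rule of $F^i$. Swapping equal masses of two shocks in (1) shows that $x^i_\theta$ is nondecreasing in $\theta$.

Type $\bar F=(F^++F^-)/2$ can imitate $F^0$ by relabeling mass $2\eta+\sigma/2$ from $2$ to $1$ and mass $2\eta$ from $2$ to $3$. Thus
$$U(\bar F)\ge U(F^0)+\tfrac\sigma2x^0_1-2\eta(x^0_3-x^0_1).$$

Type $F^0$ can imitate $F^\pm$. He first relabels mass $2\eta$ from each of $1$ and $3$ to $2$, which has no net effect on utility. For $F^+$ he also relabels mass $\sigma$ from $0$ to $1$. For $F^-$ he relabels mass $\sigma$ from $1$ to each of $0$ and $2$. By monotonicity,
$$U(F^0)\ge U(F^\pm)-\sigma x_3^\pm.$$

Apply Lemma 3 with equal weights on $F^\pm$. If $\hat\xi_t$ is the posterior mean of the sign, then
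$$\hat F_t-\bar F=\hat\xi_t\,\sigma\,(-1,\tfrac32,-\tfrac12,0),\qquad W_v(\hat F_t,\bar F)=\tfrac32\sigma|\hat\xi_t|.$$
The expectation $\mathbb E|\hat\xi_t|$ is the total variation distance between $(F^+)^{t-1}$ and $(F^-)^{t-1}$. We have $\mathrm{KL}(F^+\|F^-)\le\chi^2(F^+\|F^-)\le70\sigma^2$, so Pinsker's inequality gives $\mathbb E|\hat\xi_t|\le6\sigma\sqrt T$. Hence
$$\tfrac12\big(U(F^+)+U(F^-)\big)\ge U(\bar F)-9\sigma^2\sqrt T.$$
Combining the three utility inequalities yields
$$x_1^0\le x_3^++x_3^-+\frac{4\eta}\sigma(x^0_3-x^0_1)+18\sigma\sqrt T.\tag{8}$$

*Step 2: benchmarks.* Now let $\sigma=\eta^2$. Write a monotone allocation as $x_\theta=\sum_{j\le\theta}y_j$, with $y_j\ge0$ and $\sum_jy_j\le1$. The principal's payoff is
$$\sum_jy_jB_j(F)-U(F),\qquad\text{where }B_j(F)=\sum_{\theta\ge j}F(\theta)s(\theta).$$
Direct calculation gives $B_1(F^0)=3\eta$ and $B_1(F^\pm)\le-2\eta$. For $j\ne1$ and all three types, $B_j\le-1/5$. Hence $w(F^0)\le3\eta$ and $w(F^\pm)=0$.

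A fee of $3/4$ per round with a posted price of $1$ leaves type $F^0$ zero utility and earns the principal $3\eta$. So $\mathrm{OPT}(F^0,T)/T=w(F^0)=3\eta$.

Give each $F^0$ the allocation $\mathbf 1\{\theta\ge1\}$ at a constant payment of $3/2$, and give each $F^\pm$ the outcome $\emptyset$. For every member of $\mathcal F$, the top three quarters of the distribution contribute exactly $3/2$ to the mean. The menu is therefore feasible, and $V=0$.

*Step 3: regret.* Suppose an IC mechanism has worst-case regret $rT$. Step 2 implies
$$x^0_1\ge1-\frac r{3\eta},\qquad x^0_3-x^0_1\le5r,\qquad x_3^\pm\le\frac r{2\eta}.$$
Take $\eta=T^{-1/4}/100$. Then (8) gives $1-0.0018\le(21+\frac13)r/\eta$. Hence $r\ge\eta/22$, as claimed. ∎

### C.2. Proof of Proposition 4

*Step 1: the instance.* Let $N=1$ if $d\le2$, and $N=T$ otherwise. Set
$$h=\frac1{4\lceil N^{1/d}\rceil},\quad \gamma=\frac{\sqrt{N/T}}{100},\quad \sigma=\frac{h\gamma}2,\quad \eta=\frac{\sigma^{1/3}}{13},\quad M=\Big\lfloor\frac1{16\eta}\Big\rfloor.$$
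Then $\eta T$ has order $T^{p_d}$. Take $T$ large enough that $\sigma\le\eta/300$ and $\eta\le1/32$. In particular, $M\ge1/(32\eta)$.

From a grid of mesh $h$ in $[1/2,1]^d$, choose $N$ disjoint pairs $\{z_i^+,z_i^-\}$ of points adjacent along the first axis. Let $Z$ be their union. Put $c_j=(j\eta,0,\dots,0)$ for $0\le j\le4M$. These points are at distance at least $1/4\ge h$ from $Z$.

Define $s(c_j)=20\eta(-1)^j$ and $f(c_j)=\sigma\mathbf 1\{j\text{ odd}\}$, and let both functions vanish on $Z$. Extend them to the cube without enlarging the intervals in which they take values, with Lipschitz constants at most $40$ and $1$.

An outcome consists of a task indicator $x\in\{0,1\}$, a test indicator $b\in\{0,1\}$, a guess $q\in Z$, a side bet $a\in[-1,1]^d$, and a payment $p\in[-d,d]$. The outcome $\emptyset$ has $x=b=p=0$ and $a=0$. Utilities are given by
$$v=xf(\theta)-b\min\{|\theta-q|,h\}+a\cdot\theta-p,\qquad u+v=xs(\theta)-\eta b-\|a\|_1.$$
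For $\xi\in\{-1,1\}^N\cup\{0\}$, let
$$F_j^\xi=\tfrac12\delta_{c_j}+\frac1{4N}\sum_{i=1}^N\big[(1+\gamma\xi_i)\delta_{z_i^+}+(1-\gamma\xi_i)\delta_{z_i^-}\big].$$
The family $\mathcal F$ contains the *even types* $F_j^0$ with $j$ even, and the *odd types* $F_j^\xi$ with $j$ odd and $\xi\in\{-1,1\}^N$. For an odd type, call the more likely point of each pair *heavy*.

By participation, the principal's payoff is at most $\mathbb E_F\max\{s,0\}$. This equals $10\eta$ for even types and $0$ for odd types. Constant outcomes attain these values, so they equal both $w$ and $\mathrm{OPT}/T$.

Even and odd types are at Wasserstein distance at least $\eta/2$, so $w$ is 20-Lipschitz on $\mathcal F$. The rule with $x=b=0$, $a=\theta$ and $p=|\theta|^2/2$ has incentive gap $|\theta-\theta'|^2/2$. Also $\bar v\ge1$. The instance is thus $(d,L)$-regular, with $L$ depending only on $d$.

*Step 2: $V\le0.17\eta$.* Use the following rules, with no side bets. In every test, the guess is the reported point.

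- An even type always receives the task and pays nothing. At each point of $Z$ he is tested with probability $1/3$.
- An odd type never receives the task and is paid $\sigma/3$. At each heavy point he is tested with probability $2/3$.

Their utilities are $0$ and $\sigma/3$, respectively. Imitating a type of the same parity gains nothing.

When a type imitates one of the other parity, the tested labels carry a mass of at least $\gamma/4$ that cannot be matched to equal shocks. Each failed test costs $h$, and $h\gamma/4=\sigma/2$. So an odd type obtains at most $\sigma/2-\sigma/6=\sigma/3$, and an even type obtains at most $\sigma/3-\sigma/3=0$. The menu is feasible, and
$$V\le(1+\gamma)\eta/6+\sigma/3\le0.17\eta.$$

*Step 3: $\mathrm{Regret}(T)\ge0.2\eta T$.* Suppose an IC mechanism has worst-case regret $rT$ with $r<\eta/5$. For each $F\in\mathcal F$,
$$U(F)+\mathbb E\big[\max\{s,0\}-xs+\eta b+\|a\|_1\big]\le r.$$
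Consequently:

- We have $0\le U(F)\le r$.
- The probability of the task at $c_j$ is at least $0.98$ for even types and at most $0.02$ for odd types.
- For an odd type, the conditional expectation of $b+\|a\|_1$, averaged over his heavy points, is at most $4r/\eta\le0.8$.

For every $j$, odd or even, put $U_j=U(F_j^0)$. For $0<j<4M$, put $D_j=U_{j-1}-2U_j+U_{j+1}$.

Let $j$ be even. Types $F^0_{j\pm1}$ can imitate $F_j^0$ by relabeling $c_{j\pm1}$ as $c_j$. The test penalty is the same at all these points. The changes in the side bet have opposite signs for the two neighbors and cancel in the sum. Each neighbor gains $\sigma/2$ times the task probability. Thus
$$D_j\ge0.98\sigma\qquad(j\text{ even}).\tag{9}$$

Let $j$ be odd. Types $F^0_{j\pm1}$ can imitate $F_j^\xi$ by relabeling $c_{j\pm1}$ as $c_j$ and moving mass $\gamma/(4N)$ to the heavy point within each pair. The side-bet changes at $c_j$ again cancel. Each neighbor loses at most $0.02\sigma/2$ on the task and $0.8h\gamma/4=0.8\sigma/2$ on $Z$. Hence
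$$U_{j-1}+U_{j+1}\ge2U(F_j^\xi)-0.82\sigma.$$

Apply Lemma 3 with $\xi$ uniform on $\{-1,1\}^N$, so that $\bar F=F_j^0$. The agent's utilities at paired points differ by at most $2h$. Writing $\hat\xi_{i,t}$ for the posterior mean of $\xi_i$, we get
$$W_v(\hat F_t,F_j^0)\le\frac\sigma N\sum_i|\hat\xi_{i,t}|.$$
The likelihood factors across pairs. Each draw in pair $i$ is a coin with success probability $(1\pm\gamma)/2$, and the divergence between these two coins is at most $4\gamma^2$. Given $n$ such draws, Pinsker's inequality bounds the mean of $|\hat\xi_{i,t}|$ by $\gamma\sqrt{2n}$. Since $\mathbb En\le T/(2N)$, we obtain $\mathbb E|\hat\xi_{i,t}|\le\gamma\sqrt{T/N}=0.01$. So $\mathbb E\,U(F_j^\xi)\ge U_j-0.01\sigma$, and
$$D_j\ge-0.84\sigma\qquad(j\text{ odd}).\tag{10}$$

For even $j$ with $2\le j\le4M-2$, (9) and (10) give
$$U_{j-2}-2U_j+U_{j+2}=D_{j-1}+2D_j+D_{j+1}\ge\sigma/4.$$
Sum these inequalities with weights $M-|j/2-M|$, which total $M^2$. This yields
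$$2r\ge U_0-2U_{2M}+U_{4M}\ge\frac{\sigma M^2}4\ge\frac{2197}{4096}\,\eta,$$
contradicting $r<\eta/5$. Therefore $\mathrm{Regret}(T)-TV\ge0.03\eta T$. ∎

### C.3. Proof of Proposition 5

Take two copies of $\{0,1,2,3\}$, with the outcomes and agent utility of Section 5.1. Let $s=(-1,1,1,1)$ on the first copy and $s\equiv-1$ on the second. Use (2) with $\eta=0$ and $0<\sigma\le10^{-4}$, placing $F^0$ on the first copy and $F^\pm$ on the second.

The menu of Appendix C.1 remains feasible and extracts the largest possible surplus, so $V=0$. The same fee and posted price give $\mathrm{OPT}(F^0,T)=3T/4$, while $\mathrm{OPT}(F^\pm,T)=0$.

A mechanism with worst-case regret $rT$ therefore has $x_1^0\ge1-4r$ and $x_3^\pm\le4r$. Inequality (8) uses only the agent's utility, so it still applies and gives
$$1\le12r+18\sigma\sqrt T.$$
Letting $\sigma\to0$ gives $r\ge1/12$. ∎
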